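# The Evaluation Complexity of Smooth Monotone Variational Inequalities on Boxes and $\ell_r$ Balls, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $F$ be a monotone mapping on the unit ball of $\ell_r^n$, $1\le r\le\infty$, whose derivative of order $p-1$ is $L$-Lipschitz continuous, $p\ge1$. We show that the smallest gap which can be guaranteed for the associated variational inequality after $N$ evaluations of $F$ and its derivatives at feasible points is
$$L\,N^{-\left(p-1+\frac{p+1}{\max\{r,2\}}\right)},$$
up to constants depending on $p$ and $r$ and powers of $\ln N$ (and of $\ln n$ when $r=1$). The lower bound holds for deterministic methods when $n$ is at least of order $N\ln N$, and for randomized methods when $r\ge2$ and $n$ is at least of order $N^5$. Only evaluations are counted. For $r<\infty$ the rate is attained by a new trust region method. For box constraints it is attained by the classical damped Newton method and its analogues of order $p$, so their exponents cannot be improved.

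**Keywords** Variational inequality problem, Gap function, Newton method, Trust region, Box constraints, Oracle complexity

**2020 MR Subject Classification** 90C33, 65K15, 90C60

## 1 Introduction

Let $\mathcal S\subset\mathbb R^n$ be a nonempty compact convex set and let $F$ be monotone on $\mathcal S$. Our subject is the variational inequality problem $\mathrm{VIP}(F)$:
$$\text{“Find } x_*\in\mathcal S\text{ such that }\langle F(x_*),x-x_*\rangle\ge0\text{ for all }x\in\mathcal S\text{”.}$$
In equilibrium models $\mathcal S$ is usually a polyhedron, such as a box of capacities or a simplex of flows. The norm suited to such a set is far from the Euclidean one, and converting between them costs powers of $n$.

Newton's method for $\mathrm{VIP}(F)$ converges only locally. Marcotte and Dussault [11] obtained global convergence by damping the Newton step so that the gap function decreases. Taji, Fukushima and Ibaraki [15] used a differentiable gap function instead. For linear constraints, Wang and Zhu [16] combined that function with an affine scaling trust region step along a curvilinear path. These works establish convergence and local rates. They leave open how many Jacobians a globalized Newton method needs, and whether a different globalization could need far fewer.

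In the Euclidean norm this question has now been answered. Monteiro and Svaiter [12] reached accuracy $\varepsilon$ with about $\varepsilon^{-2/3}$ Jacobians. The optimal exponent is $2/5$, as shown by Jiang and Yoon [9]; see also [18, 19]. For other norms, the best bounds known to us come from the prox method of Nemirovski [13] and its extensions of order $p$ [1, 3]. Given a strongly convex distance generating function, they reduce the dual gap at the rate $N^{-(p+1)/2}$. By contrast, the optimal rates for convex minimization are known, up to logarithms, in all $\ell_r$ norms and for all orders [5, 7].

We determine the corresponding rates for monotone variational inequalities. Put
$$\theta(p,m)=p-1+\frac{p+1}{m},\qquad 2\le m\le\infty. \tag{1.1}$$
Suppose that $\mathcal S$ is the unit $\ell_r$ ball, that $F^{(p-1)}$ is Lipschitz continuous in this norm, and that $m=\max\{r,2\}$. Corollary 4.1 gives methods whose gap after $N$ evaluations is $O(N^{-\theta(p,m)})$, with an extra power of $\ln n$ if $r=1$. Theorem 5.1 shows that, in dimension at least of order $N\ln N$, no deterministic method which evaluates $F$ in $\mathcal S$ improves on this by more than a power of $\ln N$, even for the smaller dual gap. For $r\ge2$ the same holds for randomized methods, in dimension at least of order $N^5$. Up to logarithms, the numbers of evaluations needed in high dimension are as follows.

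| | $1\le r\le2$ | $2<r<\infty$ | box, $r=\infty$ |
|---|---|---|---|
| $p=1$ (values of $F$) | $\varepsilon^{-1}$ | $\varepsilon^{-r/2}$ | grows with $n$; see below |
| $p=2$ (Jacobians) | $\varepsilon^{-2/5}$ | $\varepsilon^{-r/(r+3)}$ | $\varepsilon^{-1}$ |

Thus the exponent $2/5$ does not require an inner product; it is also attained on the simplex. On a box, the damped Newton step of [11] already has the optimal exponent. Lipschitz continuity of $F$ alone is of little help on a box: a deterministic method needs of order $n/\ln n$ evaluations to reach a gap $L/(\ln n)^{C}$. Finally, the exponent for convex minimization is $\theta(p,m)+1$ (see [5]), so the absence of a potential costs exactly one power of $N$ in each of these settings. For $r=2$ the exponent is not new, and the methods in [9, 18, 19] control the tangent residual, which is a stronger criterion than the gap.

Several earlier ideas enter the proofs. Algorithm 3.1 uses the weights of the contracting-point methods in [6]. Cai et al. [4] used differences of weighted operator values at running averages for games with linear utilities; Lemma 2.1 shows that monotonicity can replace linearity. Algorithm 3.2 combines this lemma with the prox step of [13] and with a fixed outer schedule whose inner iterations are counted in aggregate, as in [10]. The adversary arguments follow [7, 14, 17]. The main new ingredient of the lower bound is the monotone mapping to which they are applied.

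Section 2 fixes the setting. Section 3 states the algorithms, and Section 4 proves their global rates. The lower bound is established in Section 5.

## 2 Preliminaries

Let $\|\cdot\|$ be a norm on $\mathbb R^n$, with dual norm $\|\cdot\|_*$. The gap function and the dual gap function are
$$\phi(x)=\max_{y\in\mathcal S}\langle F(x),x-y\rangle,\qquad \phi_D(x)=\max_{y\in\mathcal S}\langle F(y),x-y\rangle .$$
If $F$ is continuous and monotone, then $0\le\phi_D\le\phi$ on $\mathcal S$, and both functions vanish exactly at the solutions. We prove upper bounds for $\phi$ and lower bounds for $\phi_D$, so each result applies to both.

For an integer $p\ge1$ and $L>0$, let $\mathcal F_p(L)$ consist of the mappings $F$ that are $C^{p-1}$ near $\mathcal S$, are monotone on $\mathcal S$, and have $F^{(p-1)}$ $L$-Lipschitz continuous on $\mathcal S$. Arguments are measured in $\|\cdot\|$ and values in $\|\cdot\|_*$. The Taylor polynomial $T_x$ of degree $p-1$ at $x$ then satisfies
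$$\|F(y)-T_x(y)\|_*\le\frac{L}{p!}\|y-x\|^p\quad\text{for all }x,y\in\mathcal S. \tag{2.1}$$

A *deterministic method with $N$ evaluations* successively chooses $x^1,\dots,x^N\in\mathcal S$ and then an output $\widehat x\in\mathcal S$, each as a function of the answers received so far. A *randomized method* is a random choice of a deterministic one. For our algorithms, the answer at $x$ consists of $F(x),\dots,F^{(p-1)}(x)$. For the lower bound, it may be the whole germ of $F$ at $x$. Other computations are not counted.

**Proposition 2.1** (see [8]) *If $H:\mathcal S\to\mathbb R^n$ is continuous, then $\mathrm{VIP}(H)$ has a solution.*

For a convex $C^1$ function $h$, write $D(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$.

**Proposition 2.2** *If $1<r\le2$ and $h(x)=\|x\|_r^2/(r-1)$, then $D(y,x)\ge\|y-x\|_r^2$. If $2\le r<\infty$ and $h(x)=2^{r-2}\|x\|_r^r$, then $D(y,x)\ge\|y-x\|_r^r$.*

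The first assertion is the sharp uniform convexity of $\ell_r$ (see [2]). The second follows by integrating the scalar inequality $(|b|^{r-2}b-|a|^{r-2}a)(b-a)\ge2^{2-r}|b-a|^r$.

For $k\ge0$ define
$$A_k=k(k+1)\cdots(k+p-1),\qquad t_k=\frac{p}{k+p},\qquad \overline L=\frac{p^p}{p!}L .$$
Then $A_0=0$, $A_k\ge k^p$, $(1-t_k)A_{k+1}=A_k$ and $A_{k+1}t_k^p\le p^p$. Given an iterate $x_k\in\mathcal S$, set, for $v,c\in\mathcal S$,
$$\begin{aligned}
X_k(v)&=(1-t_k)x_k+t_kv,\\
G_k(v)&=A_{k+1}F(X_k(v))-A_kF(x_k),\\
G_k^c(v)&=A_{k+1}T_{X_k(c)}(X_k(v))-A_kF(x_k).
\end{aligned}$$
The mapping $G_k$ is monotone on $\mathcal S$, and $G_k^c$ is its model with center $c$. By (2.1),
$$\|G_k(v)-G_k^c(v)\|_*\le\overline L\,\|v-c\|^p. \tag{2.2}$$

**Lemma 2.1** *Let $F$ be monotone on $\mathcal S$, let $x_0,v_0,\dots,v_{K-1}\in\mathcal S$ be arbitrary, and let $x_{k+1}=X_k(v_k)$. Then*
$$A_K\langle F(x_K),x_K-y\rangle\le\sum_{k=0}^{K-1}\langle G_k(v_k),v_k-y\rangle\quad\text{for all }y\in\mathcal S. \tag{2.3}$$

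**Proof** Since $A_{k+1}(v_k-x_{k+1})=A_k(v_k-x_k)$, we have
$$\begin{aligned}
&\langle G_k(v_k),v_k-y\rangle+A_k\langle F(x_k),x_k-y\rangle-A_{k+1}\langle F(x_{k+1}),x_{k+1}-y\rangle\\
&\qquad=A_k\langle F(x_{k+1})-F(x_k),v_k-x_k\rangle .
\end{aligned}$$
The right side is nonnegative because $v_k-x_k=(x_{k+1}-x_k)/t_k$. Summing over $k$ gives (2.3). ∎

## 3 Algorithms

The first algorithm requires neither a norm nor the constant $L$.

**Algorithm 3.1**

**Step 1** Choose $x_0\in\mathcal S$ and set $k=0$.

**Step 2** Find a solution $v_k$ of $\mathrm{VIP}(G_k^{x_k})$.

**Step 3** Set $x_{k+1}=X_k(v_k)$ and $k\leftarrow k+1$, and go to Step 2.

For $p=2$ we have
$$G_k^{x_k}(v)=(A_{k+1}-A_k)\,[F(x_k)+F'(x_k)(v-x_k)].$$
Hence $v_k$ is the usual Newton point, and Algorithm 3.1 is the damped Newton method of [11] with the line search replaced by the step $2/(k+2)$.

The second algorithm uses a convex $C^1$ function $h$ on $\mathbb R^n$, a point $x_0\in\mathcal S$, and numbers $2\le m<\infty$ and $R>0$ such that
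$$D(y,x)\ge\|y-x\|^m,\qquad D(y,x_0)\le R^m\qquad\text{for all }x,y\in\mathcal S. \tag{3.1}$$

**Algorithm 3.2**

**Step 1** Choose an integer $K\ge1$. Set
$$\delta=RK^{-1/m},\qquad \eta=\frac{\delta^{m-1}}{\overline L(8\delta)^p},\qquad u_0=c=x_0,\qquad k=0.$$

**Step 2** Form $G_k^c$ by one evaluation at $X_k(c)$. With
$$\Lambda(v)=\min\Big\{1,\max\Big\{0,\,2-\frac{\|v-c\|}{4\delta}\Big\}\Big\},$$
find a solution $w\in\mathcal S$ of the variational inequality for the mapping
$$v\mapsto\Lambda(v)\big[\eta G_k^c(v)+\nabla h(v)-\nabla h(u_k)\big]+(1-\Lambda(v))\big[\nabla h(v)-\nabla h(c)\big]. \tag{3.2}$$
Put $\lambda=\Lambda(w)$ and $\psi(v)=\lambda D(v,u_k)+(1-\lambda)D(v,c)$.

**Step 3** Evaluate $F$ at $X_k(w)$ and compute
$$c^+=\mathop{\rm argmin}_{v\in\mathcal S}\{\lambda\eta\langle G_k(w),v\rangle+\psi(v)\}.$$

**Step 4** If $\|w-c\|\le4\delta$, accept the trial: set $v_k=w$, $x_{k+1}=X_k(w)$, $u_{k+1}=c^+$ and $k\leftarrow k+1$. Otherwise reject it.

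**Step 5** If $k=K$, stop with $x_K$. Otherwise set $c\leftarrow c^+$ and go to Step 2.

Both algorithms are well defined by Proposition 2.1. When $p\le2$, replacing $\Lambda(v)$ in (3.2) by a constant $\lambda\in[0,1]$ gives a strictly monotone problem. Its solutions $w(\lambda)$ form a continuous path starting at $c$, and Step 2 amounts to solving the scalar equation $\lambda=\Lambda(w(\lambda))$ along this path. The search uses no further evaluations of $F$. When $p\ge3$ the Taylor models need not be monotone, and we make no claim about the arithmetic cost of the subproblems.

## 4 Global Convergence

Throughout this section $F\in\mathcal F_p(L)$. The two lemmas concern Algorithm 3.2 and assume (3.1).

**Lemma 4.1** *Every trial satisfies*
$$\eta\|G_k(w)-G_k^c(w)\|_*\le\delta^{m-1}, \tag{4.1}$$
$$\lambda\eta\langle G_k(w),w-y\rangle\le\psi(y)-\psi(w)-D(y,c^+)+\delta^m\quad\text{for all }y\in\mathcal S. \tag{4.2}$$

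**Proof** Suppose that $\|w-c\|\ge8\delta$. Then $\lambda=0$, and testing the subproblem with $c$ gives $\langle\nabla h(w)-\nabla h(c),w-c\rangle\le0$. By (3.1) this forces $w=c$, a contradiction. Thus $\|w-c\|<8\delta$, and (4.1) follows from (2.2).

The function $\psi-h$ is affine, so $\langle\nabla\psi(b),a-b\rangle=\psi(a)-\psi(b)-D(a,b)$. The conditions defining $c^+$ and $w$ therefore give
$$\begin{aligned}
\lambda\eta\langle G_k(w),c^+-y\rangle&\le\psi(y)-\psi(c^+)-D(y,c^+),\\
\lambda\eta\langle G_k^c(w),w-c^+\rangle&\le\psi(c^+)-\psi(w)-D(c^+,w).
\end{aligned}$$
By (4.1) and (3.1),
$$\lambda\eta\langle G_k(w)-G_k^c(w),w-c^+\rangle\le\delta^{m-1}\|w-c^+\|\le\delta^m+D(c^+,w).$$
The sum of these three inequalities is (4.2). ∎

**Lemma 4.2** *For each $k<K$ some trial is accepted, and the number of rejected trials with index $k$ is at most $D(v_k,u_k)/\delta^m$.*

**Proof** Let $H(v)=\eta G_k(v)+\nabla h(v)-\nabla h(u_k)$, and consider any $y\in\mathcal S$ such that
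$$\langle H(y),v-y\rangle\ge-\delta^{m-1}\|v-y\|\quad\text{for all }v\in\mathcal S. \tag{4.3}$$
We claim that every rejected trial with index $k$ satisfies
$$D(y,c^+)\le D(y,c)-\delta^m. \tag{4.4}$$
Monotonicity of $G_k$ and (4.3) imply
$$\begin{aligned}
\eta\langle G_k(w),w-y\rangle&\ge-\langle\nabla h(y)-\nabla h(u_k),w-y\rangle-\delta^{m-1}\|w-y\|\\
&=D(y,u_k)-D(w,u_k)+D(w,y)-\delta^{m-1}\|w-y\|.
\end{aligned}$$
Substituting this in (4.2), we obtain
$$D(y,c)-D(y,c^+)\ge\lambda\big[D(y,c)+D(w,y)-\delta^{m-1}\|w-y\|\big]+(1-\lambda)D(w,c)-\delta^m .$$
Put $a=\|y-c\|/\delta$ and $b=\|w-y\|/\delta$. The trial is rejected, so $a+b>4$ and $D(w,c)\ge16\delta^m$. The bracket is at least $(a^m+b^m-b)\delta^m$. If $b\ge2$, then $b^m-b\ge2$. If $b<2$, then $a^m\ge4$ and $b^m-b\ge-1$. The bracket is thus at least $2\delta^m$ in both cases, and (4.4) follows.

A solution of $\mathrm{VIP}(H)$ satisfies (4.3). Since $D\ge0$, (4.4) shows that only finitely many trials with index $k$ are rejected. The accepted trial has $\lambda=1$, so by (3.2) and (4.1) the point $y=v_k$ also satisfies (4.3). The first center with index $k$ is $u_k$. Applying (4.4) with $y=v_k$ gives the stated bound. ∎

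**Theorem 4.1** *Let $\mathcal S$ be compact and convex, let $\|\cdot\|$ be any norm, and let $F\in\mathcal F_p(L)$.*

(a) *After $N$ evaluations, Algorithm 3.1 gives*
$$\phi(x_N)\le\frac{\overline L\,(\operatorname{diam}\mathcal S)^{p+1}}{N^{p-1}}.$$

(b) *Under (3.1), Algorithm 3.2 stops after at most $6K$ evaluations, and*
$$\phi(x_K)\le\frac{2\cdot8^p\,\overline L\,R^{p+1}}{K^{\theta(p,m)}}.$$

**Proof** (a) Step 2 and (2.2) give $\langle G_k(v_k),v_k-y\rangle\le\overline L(\operatorname{diam}\mathcal S)^{p+1}$ for all $y\in\mathcal S$. Now use (2.3) and $A_N\ge N^p$.

(b) For an accepted trial, (4.2) reads
$$\eta\langle G_k(v_k),v_k-y\rangle\le D(y,u_k)-D(y,u_{k+1})-D(v_k,u_k)+\delta^m .$$
We sum over $k$ and use (2.3), (3.1) and $K\delta^m=R^m$. This yields
$$\eta A_K\langle F(x_K),x_K-y\rangle+\sum_{k=0}^{K-1}D(v_k,u_k)\le2K\delta^m\quad\text{for all }y\in\mathcal S. \tag{4.5}$$
Take $y=x_K$. By Lemma 4.2, at most $2K$ trials are rejected in total. There are therefore at most $3K$ trials, each with two evaluations. Maximizing (4.5) over $y$ gives
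$$\phi(x_K)\le\frac{2K\delta^m}{\eta K^p}=2\cdot8^p\,\overline L\,\delta^{p+1}K^{1-p},$$
which is the asserted bound. ∎

**Corollary 4.1** *Let $\|\cdot\|=\|\cdot\|_r$, $m=\max\{r,2\}$, $n\ge3$ and $N\ge6$. Suppose that $\mathcal S$ lies within distance one of $x_0\in\mathcal S$. Then a deterministic method with $N$ evaluations guarantees*
$$\phi(\widehat x)\le C_p\,R^{p+1}L\,N^{-\theta(p,m)}\quad\text{for all }F\in\mathcal F_p(L).$$
*Here $C_p$ depends only on $p$, and $R=2$ for $2\le r\le\infty$, $R=(r-1)^{-1/2}$ for $1<r<2$, and $R=e\sqrt{\ln n}$ for $r=1$.*

**Proof** Translate $x_0$ to the origin. For $r=\infty$ use Theorem 4.1(a). For $1<r<\infty$ use part (b), with $K=\lfloor N/6\rfloor$ and $h$ from Proposition 2.2. For $r=1$ put $s=1+1/\ln n$. Since $\|x\|_s\le\|x\|_1\le e\|x\|_s$, the function $h(x)=e^2(\ln n)\|x\|_s^2$ satisfies (3.1) with $m=2$, and part (b) applies again. ∎

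## 5 Optimality of the Convergence Rates

We construct a monotone mapping $\nu$ on a large subset of $\mathbb R^d$ whose $j$th derivative, from $\ell_\infty$ to $\ell_1$, is of size at most $d^{j-1}$ up to logarithms. An adversary will be able to answer each evaluation while committing to only $O(\ln d)$ further coordinates. The mapping is built from the increments of a smoothed running maximum, together with a linear correction that ensures monotonicity.

In this section $C$ denotes constants depending only on $p$. Fix an integer $q\ge p+1$ and put
$$d=2^q,\quad \tau=\frac1{32d},\quad E=q\ln\frac{3d}{\tau},\quad \kappa=2qE,\quad \beta=(q+1)\kappa,\quad b=2q+7 .$$
Note that $d^{1/q}=2$ and $1\le E\le\kappa\le\beta\le q^C$. Let $\Omega=\{s\in\mathbb R^d\mid s_i<d\text{ for all }i\}$. With $s_l^+=\max\{s_l,0\}$, define
$$M_i(s)=\Big(\tau^q+\sum_{l=i}^d(s_l^+)^q\Big)^{1/q},\qquad M_{d+1}=\tau,\qquad P_i=M_i-M_{i+1}\quad(1\le i\le d).$$
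The mapping $P:\mathbb R^d\to\mathbb R^d$ is $C^p$ and nonnegative, and $P_i(s)>0$ exactly when $s_i>0$. On $\Omega$,
$$M_1\le\tau+2d\le3d,\qquad \ln(M_1^q/\tau^q)\le E. \tag{5.1}$$
For a multilinear map, $\|\cdot\|_{\infty\to1}$ denotes the norm with arguments in $\ell_\infty$ and values in $\ell_1$. The notation $\|\cdot\|_{\infty\to\infty}$ is analogous.

**Lemma 5.1** *Let $s\in\Omega$.*

(a) *For $1\le j\le p$, $\ \|P^{(j)}(s)\|_{\infty\to1}\le q^Cd^{j-1}$.*

(b) *If $\xi\in\mathbb R^d$ and $\omega=P'(s)\xi$, then*
$$\langle\xi,\omega\rangle\ge\frac{\|\omega\|_1^2}{4E}-E\max_i\Big(\sum_{l\ge i}\omega_l\Big)^2 .$$

**Proof** (a) Let $w_l=(s_l^+)^q$ and $U=U_{i,t}=\tau^q+tw_i+\sum_{l>i}w_l$. Then
$$P_i=\frac1q\int_0^1w_iU^{1/q-1}\,dt .$$
Take all derivatives with respect to $s$, in directions of $\ell_\infty$ norm at most one. For $1\le a\le p$ we have $|w_l^{(a)}|\le q^aw_l^{1-a/q}$. Hölder's inequality gives $|U^{(a)}|\le(2q)^aU^{1-a/q}$, and the chain rule then gives
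$$|(U^{1/q-1})^{(a)}|\le Cq^aU^{1/q-1-a/q}.$$
By Leibniz's rule,
$$|P_i^{(j)}|\le Cq^{j-1}\sum_{a=0}^j\int_0^1\Big(\frac{w_i}{U}\Big)^{1-a/q}U^{(1-j)/q}\,dt .$$
Here $U^{(1-j)/q}\le\tau^{1-j}$. Moreover, $\sum_i\int_0^1(w_i/U)\,dt=\ln(M_1^q/\tau^q)\le E$. A second application of Hölder's inequality yields
$$\sum_i\int_0^1(w_i/U)^{1-a/q}\,dt\le d^{a/q}E^{1-a/q}\le2^aE .$$
This proves (a).

(b) Put $\zeta_i=M_i'(s)\xi=\sum_{l\ge i}\omega_l$, with $\zeta_{d+1}=0$. Differentiating $M_i^q=M_{i+1}^q+w_i$ gives
$$\omega_i=\alpha_i\xi_i-\mu_i\zeta_{i+1},\qquad \alpha_i=\Big(\frac{s_i^+}{M_i}\Big)^{q-1},\qquad \mu_i=1-\Big(\frac{M_{i+1}}{M_i}\Big)^{q-1}.$$
We have
$$0\le\mu_i\le1-(M_{i+1}/M_i)^q=\alpha_i^{q/(q-1)}\le\alpha_i .$$
Also $1-(M_{i+1}/M_i)^q\le\ln(M_i^q/M_{i+1}^q)$. Hence $\sum_i\alpha_i^{q/(q-1)}\le E$ by (5.1), and $\sum_i\alpha_i\le2E$ by Hölder's inequality.

If $\alpha_i=0$, then $\omega_i=0$. Otherwise
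$$\xi_i\omega_i\ge\frac{\omega_i^2}{\alpha_i}-|\omega_i||\zeta_{i+1}|\ge\frac{\omega_i^2}{2\alpha_i}-\frac{\alpha_i}{2}\zeta_{i+1}^2 .$$
Summing over $i$ and using the Cauchy–Schwarz inequality proves (b). ∎

To cancel the negative term in (b), we use the dyadic decomposition familiar from the Rademacher–Menshov theorem. Consider the dyadic subintervals of $\{1,\dots,d\}$, of lengths $1,2,\dots,2^q$. Let $Q_{il}$ be the number of them containing both $i$ and $l$. Thus $Q_{ii}=q+1$, and $Q_{il}\le q$ for $i\ne l$. Define the matrix $B$ by
$$B_{il}=\begin{cases}\beta,&l\le i,\\ \kappa Q_{il},&l>i.\end{cases}$$
Its entries lie in $[0,\beta]$, and $B_{il}\le\beta-\kappa$ for $l>i$. The entries of $B+B^T$ are $\beta+\kappa Q_{il}$. Each set $\{i,\dots,d\}$ is a disjoint union of at most $q$ dyadic intervals. Therefore, with $I$ running over all dyadic intervals,
$$\begin{aligned}
\langle B\omega,\omega\rangle&=\frac\beta2\Big(\sum_l\omega_l\Big)^2+\frac\kappa2\sum_I\Big(\sum_{l\in I}\omega_l\Big)^2\\
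&\ge\frac\beta2\Big(\sum_l\omega_l\Big)^2+E\max_i\Big(\sum_{l\ge i}\omega_l\Big)^2 .
\end{aligned}\tag{5.2}$$

**Lemma 5.2** *For each $z\in\Omega$ the system*
$$s_i+(BP(s))_i+3\tau i=z_i,\qquad i=1,\dots,d, \tag{5.3}$$
*has a unique solution $s(z)$, and $s(z)\in\Omega$. The mapping $\nu(z)=P(s(z))$ is $C^p$ and monotone on $\Omega$, and*
$$\|\nu^{(j)}(z)\|_{\infty\to1}\le q^Cd^{j-1},\qquad 1\le j\le p. \tag{5.4}$$

**Proof** Denote the left side of (5.3) by $\Gamma(s)$. Since $\Gamma(s)\ge s$ componentwise, the open set $O=\Gamma^{-1}(\Omega)$ is contained in $\Omega$. For $s\in\Omega$ and $\omega=P'(s)\xi$,  Lemma 5.1(b) and (5.2) give
$$\langle\Gamma'(s)\xi,\omega\rangle=\langle\xi+B\omega,\omega\rangle\ge\frac{\|\omega\|_1^2}{4E}. \tag{5.5}$$
If $\Gamma'(s)\xi=0$, then $\omega=0$, and hence $\xi=0$. So $\Gamma:O\to\Omega$ is a local $C^p$ diffeomorphism. It is proper, because $\Gamma(s)-s$ is bounded on $\Omega$.

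The point $z=0$ has exactly one preimage. Indeed, $\Gamma(s)=0$ forces $s\le0$, so $P(s)=0$ and $s_i=-3\tau i$. Since $\Omega$ is connected, $\Gamma$ is a covering map with one sheet, and thus a diffeomorphism onto $\Omega$.

Inequality (5.5) now says that
$$\langle\zeta,\nu'(z)\zeta\rangle\ge\frac{\|\nu'(z)\zeta\|_1^2}{4E}\quad\text{for all }\zeta\in\mathbb R^d .$$
Hence $\nu$ is monotone on the convex set $\Omega$, and $\|\nu'\|_{\infty\to1}\le4E$. From $s'=\mathrm{Id}-B\nu'$ we get $\|s'\|_{\infty\to\infty}\le1+4E\beta\le q^C$.

For $2\le j\le p$, differentiate (5.3) $j$ times. By Faà di Bruno's formula,
$$s^{(j)}=-s'B\sum_{\pi}P^{(|\pi|)}(s)\big[s^{(|J|)}:J\in\pi\big],$$
where $\pi$ runs over the partitions of $\{1,\dots,j\}$ with at least two blocks. For every partition,
$$(|\pi|-1)+\sum_{J\in\pi}(|J|-1)=j-1 .$$
Lemma 5.1(a) and induction therefore give $\|s^{(j)}\|_{\infty\to\infty}\le q^Cd^{j-1}$. The same formula and the same count, applied to $\nu=P\circ s$, give (5.4). ∎

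**Lemma 5.3** *Let $z\in\Omega$.*

(a) *Let $b\le j<d$, and suppose that $z_i>z_l-\tau$ whenever $j-b<i\le j<l$. Then $\nu_l(z)=0$ for all $l>j$, and $\nu(z)=\nu(z_1,\dots,z_j,0,\dots,0)$.*

(b) *If $z_d\ge\frac14$, then $\langle\nu(z),z\rangle\ge1/(512\beta)$.*

**Proof** Write $s=s(z)$, $\nu=\nu(z)$ and $M_i=M_i(s)$.

(a) Suppose that $s_l>0$ for some $l>j$, and take the largest such $l$. The components of $\nu$ after the $l$th vanish, so $(B\nu)_l=\beta\|\nu\|_1$. For every $i$,
$$(B\nu)_i\le\beta\|\nu\|_1-\kappa\sum_{a>i}\nu_a=\beta\|\nu\|_1-\kappa(M_{i+1}-\tau).$$
For $j-b<i\le j$, subtract the $l$th equation of (5.3) from the $i$th. Since $\kappa\ge2$, this gives
$$M_i\ge s_i\ge s_l-\tau+\kappa(M_{i+1}-\tau)+3\tau\ge2M_{i+1}.$$
It follows that $M_1\ge2^b\tau=4d$, contrary to (5.1). Thus $s_l\le0$ and $\nu_l=0$ for all $l>j$.

Now replace $s_l$ by the negative number $-(B\nu)_l-3\tau l$ for each $l>j$. This leaves $P(s)$ unchanged and produces a solution of (5.3) with right side $(z_1,\dots,z_j,0,\dots,0)$. Uniqueness gives the last assertion of (a).

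(b) We have $s_d\le M_1=\tau+\|\nu\|_1$, so the last equation of (5.3) yields
$$\frac14\le\tau+(1+\beta)\|\nu\|_1+\frac3{32}.$$
Hence $\|\nu\|_1\ge1/(16\beta)$. Since $\nu_i\ge0$ and $\nu_is_i\ge0$ for all $i$, (5.3) and (5.2) imply
$$\langle\nu,z\rangle\ge\langle B\nu,\nu\rangle\ge\frac\beta2\|\nu\|_1^2\ge\frac1{512\beta}.\qquad∎$$

**Theorem 5.1** *For each integer $p\ge1$ there is a constant $C_p$ with the following property. Let $1\le r\le\infty$, $m=\max\{r,2\}$, $L>0$ and $N\ge3$. Let $\|\cdot\|=\|\cdot\|_r$, let $\mathcal S$ be its unit ball in $\mathbb R^n$, and put*
$$\varepsilon_N=\frac{L}{C_p(\ln N)^{C_p}\,N^{\theta(p,m)}} .$$

(a) *If $n\ge C_pN\ln N$, then for every deterministic method with $N$ evaluations there is an $F\in\mathcal F_p(L)$ such that $\phi_D(\widehat x)\ge\varepsilon_N$.*

(b) *If $r\ge2$ and $n\ge C_pN^5$, then for every randomized method with $N$ evaluations there is an $F\in\mathcal F_p(L)$ such that $\phi_D(\widehat x)\ge\varepsilon_N$ with probability at least $3/4$.*

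**Proof** Let $q\ge p+1$ be the smallest integer with $2^q>N(2q+7)$. Then
$$d>Nb,\qquad q\le C\ln N,\qquad d\le CN\ln N .$$
Put $\rho=d^{-1/m}$. Call $a_1,\dots,a_d\in\mathbb R^n$ *admissible* if $\|a_i\|_*\le1$ for all $i$ and some $x_*\in\mathcal S$ satisfies $\langle a_i,x_*\rangle=-\rho$ for all $i$. For such vectors define
$$z_i(x)=1+\frac{\langle a_i,x\rangle}{\rho},\qquad F(x)=\gamma\sum_{i=1}^d\nu_i(z(x))\,a_i ,$$
where $\gamma>0$ is chosen next.

On $\mathcal S$ we have $z_i\le1+\sqrt d<d$. By Lemma 5.2, $F$ is $C^p$ and monotone near $\mathcal S$, and $\|F^{(p)}\|\le\gamma\rho^{-p}q^Cd^{p-1}$. We choose $\gamma$ so that this bound equals $L$. Then $F\in\mathcal F_p(L)$, and $\gamma$ does not depend on the $a_i$.

Suppose that the output satisfies
$$z_d(\widehat x)\ge\tfrac12. \tag{5.6}$$
Let $y=(\widehat x+x_*)/2$. Since $z(x_*)=0$, we have $z_d(y)\ge1/4$. By Lemma 5.3(b),
$$\phi_D(\widehat x)\ge\langle F(y),y-x_*\rangle=\gamma\rho\,\langle\nu(z(y)),z(y)\rangle\ge\frac{\gamma\rho}{512\beta}\ge\frac{L}{q^Cd^{\theta(p,m)}}\ge\varepsilon_N ,$$
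provided that $C_p$ is large enough. It remains to arrange (5.6).

For $1\le j\le N$ define
$$F_j(x)=\gamma\sum_{i\le jb}\nu_i\big(z_1(x),\dots,z_{jb}(x),0,\dots,0\big)\,a_i .$$
This mapping depends only on $a_1,\dots,a_{jb}$. By Lemma 5.3(a) and continuity, $F$ coincides with $F_j$ near the evaluation point $x^j$ whenever
$$z_i(x^j)>z_l(x^j)-\tau\quad\text{for all }(j-1)b<i\le jb<l. \tag{5.7}$$

(a) We first fix vectors $e_1,\dots,e_d$, supported on the first $d$ coordinates, such that every signed permutation of them is admissible.

For $r\ge2$ take the coordinate vectors. The point $x_*=-\rho\sum_ia_i$ has $\ell_r$ norm one and satisfies the required equations.

For $r<2$ take the rows of a Hadamard matrix of order $d=2^q$, multiplied by $d^{1/r-1}$. These vectors are orthogonal, have dual norm one, and have squared Euclidean norm $d^{2/r-1}$. The point $x_*=-\rho\,d^{1-2/r}\sum_ia_i$ satisfies $\langle a_i,x_*\rangle=-\rho$ and
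$$\|x_*\|_r\le d^{1/r-1/2}\|x_*\|_2=1 .$$

When the method chooses $x^j$, select the $b$ unused vectors $e_l$ with the largest values of $|\langle e_l,x^j\rangle|$. Let $a_{(j-1)b+1},\dots,a_{jb}$ be these vectors, with signs making their inner products with $x^j$ nonnegative. Answer with the germ of $F_j$. Condition (5.7) holds however the remaining vectors are later ordered and signed, so all answers agree with the final mapping $F$.

After the method outputs $\widehat x$, sign the remaining vectors so that their inner products with $\widehat x$ are nonnegative. Since $d>Nb$, we obtain $z_d(\widehat x)\ge1$, which proves (a).

(b) Let $n_0=\lceil8(\rho\tau)^{-2}\ln(8d^2)\rceil$, so that $dn_0\le CN^5$. Choose $d$ disjoint blocks of $n_0$ coordinates. Let $\sigma_i$ have independent uniform signs on the $i$th block and zeros elsewhere, independently for different $i$. The vectors $a_i=n_0^{1/r-1}\sigma_i$ are admissible, with $x_*=-\rho\,n_0^{-1/r}\sum_i\sigma_i$.

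The restriction of a fixed $x\in\mathcal S$ to a block has Euclidean norm at most $n_0^{1/2-1/r}$. Hoeffding's inequality therefore gives
$$\Pr\{|z_i(x)-1|\ge\tau/2\}\le2\exp(-n_0\rho^2\tau^2/8)\le\frac1{4d^2}.$$

Fix the random choices of the method, and run it with the germ of $F_j$ as the $j$th answer. If the method is undefined on some sequence of answers, extend it arbitrarily. Write $x^{N+1}=\widehat x$. In this run, $x^j$ is independent of the vectors $a_i$ with $i>(j-1)b$. There are at most $d^2$ pairs $(i,j)$, so with probability at least $3/4$,
$$|z_i(x^j)-1|<\tau/2\quad\text{for all }j\le N+1\text{ and }i>(j-1)b .$$
On this event (5.7) holds for all $j\le N$. The run then coincides with the run on $F$, and (5.6) holds. Averaging over the random choices of the method shows that some fixed choice of signs has the property claimed in (b). ∎

For $p\ge2$, a positive definite Jacobian, as assumed in [16], does not remove the lower bound. Add the known mapping $\mu x$ to every instance, with $\mu>0$ small. This preserves $\mathcal F_p(L)$, gives the method no information, and changes $\phi_D$ by at most $2\mu\max_{x\in\mathcal S}\|x\|_2^2$. Thus Theorem 5.1 holds, with $\varepsilon_N/2$, for strongly monotone mappings whose modulus is not prescribed.

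Corollary 4.1 and Theorem 5.1 show that (1.1) is the optimal exponent for every order $p$ and every $\ell_r$ ball of sufficiently large dimension. We have not determined the exact logarithmic factors. Our instances are also not constructed from convex-concave saddle functions, and the argument leaves open whether that subclass admits better exponents.

## References

[1] Adil, D., Bullins, B., Jambulapati, A. and Sachdeva, S., Optimal methods for higher-order smooth monotone variational inequalities, arXiv:2205.06167, 2022.

[2] Ball, K., Carlen, E. A. and Lieb, E. H., Sharp uniform convexity and smoothness inequalities for trace norms, *Invent. Math.*, **115**, 1994, 463–482.

[3] Bullins, B. and Lai, K. A., Higher-order methods for convex-concave min-max optimization and monotone variational inequalities, *SIAM J. Optim.*, **32**, 2022, 2208–2229.

[4] Cai, Y., Luo, H., Wei, C.-Y. and Zheng, W., From average-iterate to last-iterate convergence in games: a reduction and its applications, arXiv preprint, 2025.

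[5] Contreras, J. P., Guzmán, C. and Martínez-Rubio, D., Non-Euclidean high-order smooth convex optimization, arXiv:2411.08987, 2024.

[6] Doikov, N. and Nesterov, Yu., Affine-invariant contracting-point methods for convex optimization, *Math. Program.*, **198**, 2023, 115–137.

[7] Guzmán, C. and Nemirovski, A., On lower complexity bounds for large-scale smooth convex optimization, *J. Complexity*, **31**, 2015, 1–14.

[8] Hartman, P. and Stampacchia, G., On some non-linear elliptic differential-functional equations, *Acta Math.*, **115**, 1966, 271–310.

[9] Jiang, R. and Yoon, T., Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems, arXiv:2609.30212, 2026.

[10] Kovalev, D. and Gasnikov, A., The first optimal acceleration of high-order methods in smooth convex optimization, *Adv. Neural Inf. Process. Syst.*, **35**, 2022.

[11] Marcotte, P. and Dussault, J.-P., A note on a globally convergent Newton method for solving monotone variational inequalities, *Oper. Res. Lett.*, **6**, 1987, 35–42.

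[12] Monteiro, R. D. C. and Svaiter, B. F., Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems, *SIAM J. Optim.*, **22**, 2012, 914–935.

[13] Nemirovski, A., Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, *SIAM J. Optim.*, **15**, 2004, 229–251.

[14] Nemirovsky, A. S. and Yudin, D. B., Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[15] Taji, K., Fukushima, M. and Ibaraki, T., A globally convergent Newton method for solving strongly monotone variational inequalities, *Math. Program.*, **58**, 1993, 369–383.

[16] Wang, Y. and Zhu, D., An affine scaling interior trust region method via optimal path for solving monotone variational inequality problem with linear constraints, *Chin. Ann. Math.*, **29B**(3), 2008, 273–290.

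[17] Woodworth, B. and Srebro, N., Tight complexity bounds for optimizing composite objectives, *Adv. Neural Inf. Process. Syst.*, **29**, 2016.

[18] Zhang, H., Wu, W., Zhang, C., Fang, C., Li, H. and Lin, Z., Matching higher-order oracle complexity for smooth monotone variational inequalities, arXiv:2609.13462, 2026.

[19] Zhang, X., Chen, L., Pan, L., Liu, C., Yang, J. and Zhang, J., Optimal high-order methods for solving monotone variational inequalities, arXiv:2609.23557, 2026.
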